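# A SHORT CONVERGENCE PROOF FOR THE ZEROTH-ORDER SMOOTHED PROXIMAL LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the $\mathcal O(\epsilon^{-2})$ iteration bound of Dong, Zhao, Pu, Zhou and Yin for minimizing a nonconvex black-box function under convex black-box constraints. We give a short, self-contained proof based on the contraction of the primal residual. It dispenses with the dual function, the sensitivity estimates for solution maps, and the case analysis between two dual error bounds. The original statement needs one correction: its variance estimate is invalid, and we show by example that a batch size independent of $\epsilon$ can fail. We prove the iteration bound in general with a batch of size $\mathcal O(\epsilon^{-2})$. We also prove it with the original constant batch size whenever that variance estimate holds or all stationary points are interior to the domain.

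**Index Terms**— Zeroth-Order Optimization, Primal-Dual Method, Potential Function, Error Bound

## 1. INTRODUCTION

Zeroth-order (ZO) methods replace gradients by differences of function values. When the constraints are also accessible only through their values, the task is

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad h_i(x)\le 0,\quad i=1,\dots,m. \tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ is a known compact convex set, $f$ is smooth, and the $h_i$ are smooth and convex. Dong et al. [1] proposed the single-loop method ZO-SPLM for (1), following augmented Lagrangian [2], penalty [3] and extrapolation [4] methods. Their main theorem asserts that it reaches a stochastic $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations.

Their proof adapts the first-order analysis of Pu, Sun and Zhang [5], which descends from [6, 7]. It uses the potential $\mathcal L-2d+2P$, built from the proximal Lagrangian $\mathcal L$, its dual function $d$ and a Moreau envelope $P$. The algorithm never evaluates $d$, so several estimates are needed to compare the iterates with exact minimizers. Two dual error bounds are then imported from [5, 7] and joined by a case analysis. The recent work of Zhu and Li [8] on composite constraints uses the same potential and a similar pair of error bounds.

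We show that the dual function can be avoided (see Table 1). Our contributions are: 1) a complete proof from two lemmas, in which the descent inequality holds on every sample path, and 2) a correction of the batch-size requirement in [1], with an example showing that a correction is necessary.

**Table 1**: Ingredients of the Convergence Proofs

| | [1, 5] | This paper |
|---|---|---|
| Value functions | $d$ and $P$ | $P$ |
| Solution-map and tracking estimates | Five, plus smoothness of $d$ | One residual contraction |
| Dual error bounds | One weak, one local | One global |
| Proof of descent | Four cases | Sum of three inequalities |

Several ingredients have precedents. The closest potential we know is that of [9], for a damped extragradient method built on [10]. It also combines an envelope, the negative of the saddle function and squared residuals, but has further terms that use strong concavity. Our primal residual is the tangent residual of [11], our envelope estimate follows [12], and smoothed Lagrangians appear in [4]. Controlling multipliers through linear independence is the idea behind the local error bound of [5].

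## 2. THE ZO-SPLM ALGORITHM

Write $h=(h_1,\dots,h_m)^\top$, let $\nabla h$ be its Jacobian, and put $\mathcal Y=[0,B]^m$. The method of [1] uses

$$\mathcal L(x,z;y)=f(x)+\langle y,h(x)\rangle+\frac p2\|x-z\|^2 \tag{2}$$

and the estimator

$$\widehat\nabla_x\mathcal L(x,z;y)=\frac n{rk}\sum_{i=1}^k\big[\mathcal L(x+r\Delta_i,z;y)-\mathcal L(x,z;y)\big]\Delta_i . \tag{3}$$

The directions $\Delta_i$ are drawn independently from $\mathrm{Unif}(\mathbb S^{n-1})$ or from $\mathcal N(0,I_n/n)$.

**Algorithm 1** (ZO-SPLM [1]). Start from $x^0=z^0\in\mathcal X$ and $y^0\in\mathcal Y$. For $t=0,1,\dots$, draw fresh directions and set

$$\begin{aligned}
x^{t+1}&=\Pi_{\mathcal X}\big(x^t-c\,\widehat\nabla_x\mathcal L(x^t,z^t;y^t)\big),\\
y^{t+1}&=\Pi_{\mathcal Y}\big(y^t+\alpha h(x^{t+1})\big),\\
z^{t+1}&=z^t+\beta(x^{t+1}-z^t).
\end{aligned}$$

Let $L_f$ and $L_{h_i}$ be Lipschitz constants of $\nabla f$ and $\nabla h_i$. Put $L_h=(\sum_iL_{h_i}^2)^{1/2}$ and $L=L_f+B\sqrt m\,L_h+p$.

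For a function $\phi$, let $\phi_r(x)=\mathbb E\,\phi(x+rU)$. Here $U$ is uniform on the unit ball for spherical directions, and $U\sim\mathcal N(0,I_n/n)$ for Gaussian directions. Let $\mathcal L_r$ be (2) with $f_r,h_r$ in place of $f,h$. The estimator (3) has mean $\nabla_x\mathcal L_r$, and for $y\in\mathcal Y$,

$$\|\nabla_x\mathcal L_r-\nabla_x\mathcal L\|\le Lr,\qquad \|h_r-h\|\le L_hr^2, \tag{4}$$

$$\mathbb E\|\widehat\nabla_x\mathcal L-\nabla_x\mathcal L_r\|^2\le\frac2k\Big[(n+2)\|\nabla_x\mathcal L\|^2+C_vL^2r^2\Big]. \tag{5}$$

The constant $C_v$ is $n^2/4$ for spherical directions and $(n+2)(n+4)/4$ for Gaussian directions. These standard facts are verified in Appendix A.

The analysis in [1] uses a mean-square error estimate that would imply the stronger bound

$$\mathbb E\|\widehat\nabla_x\mathcal L-\nabla_x\mathcal L_r\|^2\le C_vL^2r^2/k. \tag{6}$$

Its derivation omits the linear Taylor term. For independent spherical directions, the left side of (6) tends to $(n-1)\|\nabla_x\mathcal L\|^2/k$ as $r\to0$, so (6) is false in general. It does hold if the directions are drawn in orthonormal blocks (Appendix A).

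## 3. CONVERGENCE ANALYSIS

### 3.1. Assumptions and Stochastic ϵ-Stationarity

**Assumption 1.** *The functions $f$ and $h_i$ have Lipschitz gradients on $\mathbb R^n$, with constants $L_f$ and $L_{h_i}$, and every $h_i$ is convex.*

For $x\in\mathcal X$ and $y\ge0$, define the KKT error

$$\mathcal E(x,y)=\max\Big\{\operatorname{dist}\big(0,\nabla f(x)+\nabla h(x)^\top y+N_{\mathcal X}(x)\big),\ \|h(x)_+\|,\ |\langle y,h(x)\rangle|\Big\}.$$

It is lower semicontinuous because the normal cone map $N_{\mathcal X}$ has closed graph. A point $x$ is *stationary* if $\mathcal E(x,y)=0$ for some $y\ge0$.

**Definition 1** ([1]). *A random point $x\in\mathcal X$ is a stochastic $\epsilon$-stationary point if, for some random multiplier $y\ge0$, each of the three entries of $\mathcal E(x,y)$ has expectation at most $\epsilon$.*

As in [1], we take $\mathcal X=\{x:g_j(x)\le0,\ j=1,\dots,l\}$, where the $g_j$ have Lipschitz gradients. The latter condition is stated in Lemma 10 of that paper.

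**Assumption 2.**

- *Some $\hat x\in\mathcal X$ and $\delta_0>0$ satisfy $h_i(\hat x)\le-\delta_0$ for all $i$.*
- *At every stationary point, the gradients of the active constraints among the $h_i$ and $g_j$ are linearly independent.*

Let $D=\operatorname{diam}\mathcal X$ and fix any $K>\max_{\mathcal X}\|\nabla h\|$. We allow all parameters with

$$\mu:=p-L_f>0,\qquad B>\bar B:=\frac{D\max_{\mathcal X}\|\nabla f\|}{\delta_0},\qquad 0<c\le\frac1L,\qquad 0<\alpha\le\frac{c\mu^2}{8K^2}. \tag{7}$$

These ranges contain those used in [1]. For $y\in\mathcal Y$, the function $\mathcal L_r(\cdot,z;y)$ is $\mu$-strongly convex with $L$-Lipschitz gradient.

We use three textbook facts.

- **(F1)** If $\phi$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0<c\le1/L$, then $I-c\nabla\phi$ is $(1-c\mu)$-Lipschitz. This is [18, Theorem 2.1.5] applied to $\frac12\|\cdot\|^2-c\phi$.
- **(F2)** A continuous convex-concave function on a product of compact convex sets has a saddle point (the minimax theorem).
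- **(F3)** If the gradients of the $g_j$ active at $x\in\mathcal X$ are linearly independent, they generate the cone $N_{\mathcal X}(x)$ [19, Theorem 6.14].

### 3.2. Main Convergence Result

Assumptions 1 and 2 and condition (7) are in force throughout. The letter $C$ denotes constants that may depend on the problem and on $p,B,c,\alpha,\beta$, but not on $r,k,t,T,\epsilon$. Define

$$P(z)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathcal L_r(x,z;y),$$

and let $x(z)$ be the unique minimizer. Call $(a,b)$ a *residual* of $(x,z,y)\in\mathcal X\times\mathcal X\times\mathcal Y$ if

$$a-\nabla_x\mathcal L_r(x,z;y)\in N_{\mathcal X}(x),\qquad h_r(x)-b\in N_{\mathcal Y}(y). \tag{8}$$

The first lemma does not involve the algorithm. It is proved in Appendix B.

**Lemma 1** (Residual Bounds). *There are $r_0,\kappa>0$, independent of the step sizes, such that for $0\le r\le r_0$, every residual $(a,b)$ of every $(x,z,y)$ satisfies*

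$$\mathcal E(x,y)\le Lr+\kappa\big(\|a\|+\|b\|+\|x-z\|+L_hr^2\big), \tag{9}$$

$$\|x-x(z)\|\le\kappa\big(\|a\|+\|b\|\big)+\tfrac14\|x-z\|. \tag{10}$$

The term $\frac14\|x-z\|$ lets (10) hold globally, although linear independence is assumed only at stationary points. We shrink $r_0$ so that $r_0\le1$ and $\|\nabla h_r\|\le K$ on $\mathcal X$ for $r\le r_0$.

Let $\xi^t=(\widehat\nabla_x\mathcal L-\nabla_x\mathcal L_r)(x^t,z^t;y^t)$, and set

$$\begin{aligned}
s_t&=\operatorname{dist}\big(0,\nabla_x\mathcal L_r(x^t,z^t;y^t)+N_{\mathcal X}(x^t)\big), & v_t&=\|y^{t+1}-y^t\|/\alpha,\\
u_t&=\|x^{t+1}-z^t\|, & e_t&=\|\xi^t\|+L_hr^2 .
\end{aligned}$$

Our potential is

$$\Psi^t=8P(z^t)-\mathcal L_r(x^t,z^t;y^t)+\frac2\mu s_t^2 . \tag{11}$$

The Lagrangian enters with a minus sign, so the dual update makes progress directly. The primal update makes progress by contracting $s_t$.

**Lemma 2** (Potential Descent). *Let $r\le r_0$ and*

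$$0<\beta\le\min\Big\{\frac{c\mu^2}{12p},\ \frac{c}{96p\kappa^2},\ \frac{\alpha}{384p\kappa^2(1+K\alpha)^2}\Big\}. \tag{12}$$

*Then, for every $t$ and every realization of the directions,*

$$\Psi^t-\Psi^{t+1}\ge\frac c2s_t^2+\frac\alpha8v_t^2+\frac{p\beta}2u_t^2-Ce_t^2 . \tag{13}$$

*Proof.* We drop the index $t$ and mark the next iterate by $+$. Since $\beta\le1/12$, all $z^t$ lie in $\mathcal X$.

1. **Residual Contraction.** Put $F=\nabla_x\mathcal L_r(\cdot,z;y)$ and choose $\nu\in N_{\mathcal X}(x)$ with $\|F(x)+\nu\|=s$. Since $x=\Pi_{\mathcal X}(x+c\nu)$ and projection is nonexpansive,
$$\|x^+-x\|\le c(s+e).$$
The vector $\nu^+=(x-x^+)/c-F(x)-\xi$ lies in $N_{\mathcal X}(x^+)$. By (F1),
$$\|F(x^+)+\nu^+\|=\Big\|\frac{(I-cF)(x)-(I-cF)(x^+)}c-\xi\Big\|\le(1-c\mu)s+2e .$$
Likewise, $h(x^+)-(y^+-y)/\alpha\in N_{\mathcal Y}(y^+)$. Hence
$$a=\nabla_x\mathcal L_r(x^+,z;y^+)+\nu^+,\qquad b=(y^+-y)/\alpha+(h_r-h)(x^+)$$
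form a residual of $(x^+,z,y^+)$, and
$$\|a\|\le(1-c\mu)s+K\alpha v+2e,\qquad\|b\|\le v+e,\qquad s^+\le\|a\|+p\beta u. \tag{14}$$
Convexity of the square gives
$$(s^+)^2\le(1-c\mu)s^2+\frac3{c\mu}\big(K^2\alpha^2v^2+p^2\beta^2u^2+4e^2\big).$$
By (7) and (12), it follows that
$$\frac2\mu\big((s^+)^2-s^2\big)\le-2cs^2+\frac{3\alpha}4v^2+\frac{p\beta}2u^2+Ce^2. \tag{15}$$

2. **Lagrangian Change.** By convexity, the primal update changes $\mathcal L_r$ by at least
$$\langle F(x),x^+-x\rangle\ge\langle F(x)+\nu,x^+-x\rangle\ge-cs(s+e).$$
The dual update changes it by
$$\langle h_r(x^+),y^+-y\rangle\ge\langle b,y^+-y\rangle\ge\alpha v(v-e).$$
The proximal update changes it by $\frac p2((1-\beta)^2-1)u^2\ge-p\beta u^2$. Using $se\le s^2/4+e^2$ and $ve\le v^2/16+4e^2$, we obtain
$$\mathcal L_r(x,z;y)-\mathcal L_r(x^+,z^+;y^+)\le\frac{5c}4s^2-\frac{15\alpha}{16}v^2+p\beta u^2+Ce^2. \tag{16}$$

3. **Proximal Descent.** Use $x(z)$ as a trial point in the definition of $P(z^+)$, and apply (10) to $(x^+,z,y^+)$:
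$$\begin{aligned}
P(z^+)-P(z)&\le\tfrac p2\big(\|z^+-x(z)\|^2-\|z-x(z)\|^2\big)\\
&=p\beta\big[\langle x^+-x(z),x^+-z\rangle-(1-\tfrac\beta2)u^2\big]\\
&\le p\beta\big[\kappa(\|a\|+\|b\|)u-\tfrac12u^2\big]\\
&\le p\beta\big[\kappa^2(\|a\|+\|b\|)^2-\tfrac14u^2\big].
\end{aligned}$$
By (14), $(\|a\|+\|b\|)^2\le3\big(s^2+(1+K\alpha)^2v^2+9e^2\big)$. So (12) gives
$$8\big(P(z^+)-P(z)\big)\le\frac c4s^2+\frac\alpha{16}v^2-2p\beta u^2+Ce^2. \tag{17}$$

Adding (15), (16) and (17) proves (13). □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix parameters satisfying (7) and (12). For sufficiently small $\epsilon>0$, run Algorithm 1 with $r=\epsilon/(2L)$ and $k\ge cn^2C_0$. Then $x^t$ is a stochastic $\epsilon$-stationary point for some nonrandom $t=\mathcal O(\epsilon^{-2})$. The factor $C_0$ can be chosen*

- *(a) of order $\epsilon^{-2}$, with no further hypothesis;*
- *(b) independent of $\epsilon$, if the estimator satisfies (6);*
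- *(c) independent of $\epsilon$, if no stationary point lies on the boundary of $\mathcal X$.*

*Proof.* Put $\rho_t=s_t+v_t+u_t+e_t$ and $\sigma^2=\frac1T\sum_{t<T}\mathbb E\|\xi^t\|^2$.

1. **Summation.** The functions $\mathcal L_r$, $P$ and $\nabla_x\mathcal L_r$ are bounded on $\mathcal X\times\mathcal X\times\mathcal Y$, uniformly in $r\le r_0$. Hence $|\Psi^t|\le C$, and summing (13) gives
$$\frac1T\sum_{t<T}\mathbb E\rho_t^2\le C\big(T^{-1}+r^4+\sigma^2\big). \tag{18}$$

2. **Stationarity Bound.** By (9) and (14),
$$\mathcal E(x^{t+1},y^{t+1})\le Lr+C\rho_t. \tag{19}$$
Choose $t<T$ minimizing $\mathbb E\rho_t^2$. Then
$$\mathbb E\,\mathcal E(x^{t+1},y^{t+1})\le\frac\epsilon2+C\big(T^{-1}+r^4+\sigma^2\big)^{1/2}.$$

3. **Iteration Complexity.** In case (a), (5) gives $\sigma^2\le C/k$. In case (b), (6) gives $\sigma^2\le Cr^2/k$. In case (c), Appendix C gives $\sigma^2\le C(T^{-1}+r^2)/k$ once $k$ exceeds a constant. Take $T=\lceil C_1\epsilon^{-2}\rceil$ with $C_1$ large, and take $C_0$ large and of the stated order. Since $r^4=\mathcal O(\epsilon^4)$, the bound in step 2 is at most $\epsilon$ for small $\epsilon$. □

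Part (b) is the theorem of [1] under the variance estimate on which its proof relies. Parts (a) and (c) hold for the independent directions actually used in Algorithm 1. With exact gradients ($r=0$ and $\xi^t=0$), the same argument proves the $\mathcal O(\epsilon^{-2})$ bound of [5]. As in both papers, the threshold for $\beta$ involves a non-explicit constant that depends on the problem.

## 4. A COUNTEREXAMPLE FOR CONSTANT BATCH SIZE

Two-point estimators are known to behave poorly under constraints; see, for example, [17]. The following example shows that $C_0$ in part (a) cannot be independent of $\epsilon$.

Take $\mathcal X=[0,1]^2$, $f(x)=x_1+x_2$ and $h(x)=x_1+x_2-3$. If $x_i>0$, then for every $y\ge0$, each vector in $\nabla f(x)+\nabla h(x)^\top y+N_{\mathcal X}(x)$ has $i$th coordinate at least $1$. So the first entry of $\mathcal E(x,y)$ is at least $1$ whenever $x\ne0$. The origin is the only stationary point, and Assumptions 1 and 2 hold.

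**Proposition 1.** *For this problem, with independent directions and any positive parameters, $\Pr(x^t\ne0)\ge8^{-k}$ for all $t\ge1$. Hence, if $x^0\neq0$ and $\epsilon<8^{-k}$, no iterate $x^t$ with nonrandom index is a stochastic $\epsilon$-stationary point.*

*Proof.* Condition on the current state and put $q=\nabla_x\mathcal L$. The coefficient of a direction $\Delta$ in (3) is a positive multiple of $\langle q,\Delta\rangle+\frac{pr}2\|\Delta\|^2$, which is almost surely nonzero.

A direction lies in the quadrant $Q=\{w:w_1>0>w_2\}$ with probability $1/4$. So for one of the two signs, it lies in $Q$ and has a coefficient of that sign with probability at least $1/8$. With probability at least $8^{-k}$ this happens for all $k$ directions. The estimator then lies in $Q\cup(-Q)$ and has a negative coordinate. That coordinate of the next iterate is positive. □

Thus the constant-batch assertion of [1], whose proof also selects a nonrandom index, fails without a further hypothesis. We do not claim that the order $\epsilon^{-2}$ in part (a) is optimal.

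## 5. CONCLUSION

The $\mathcal O(\epsilon^{-2})$ iteration complexity of ZO-SPLM follows from two residual bounds and three one-step inequalities. Randomness enters only through the average variance of the estimator. A constant batch suffices for orthonormal blocks of directions, or when all stationary points are interior. For independent directions in general, the batch must grow as $\epsilon\to0$.

## A. PROOF OF THE ZEROTH-ORDER ESTIMATOR BOUNDS

**Smoothing.** Averaging translates preserves convexity and Lipschitz constants of gradients. We have $\mathbb EU=0$ and $\mathbb E\|U\|^2\le1$. So if $\nabla\phi$ is $\ell$-Lipschitz, then

$$|\phi_r-\phi|\le\ell r^2/2,\qquad\|\nabla\phi_r-\nabla\phi\|\le\ell r.$$

This proves (4). It also shows that $f_r,h_r$ and their gradients converge uniformly to those of $f,h$ as $r\to0$.

**Mean and variance.** Let $\phi=\mathcal L(\cdot,z;y)$, $q=\nabla\phi(x)$ and $G=\frac nr[\phi(x+r\Delta)-\phi(x)]\Delta$. Integration by parts gives the classical identity $\mathbb EG=\nabla\phi_r(x)$ [13, 14]. This equals $\nabla_x\mathcal L_r$, since smoothing changes the quadratic term only by a constant. By Taylor's formula,

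$$G=n\langle q,\Delta\rangle\Delta+n\theta\Delta,\qquad|\theta|\le Lr\|\Delta\|^2/2.$$

Rotational invariance then gives

$$\mathbb E\|G\|^2\le2n\|q\|^2\,\mathbb E\|\Delta\|^4+\tfrac12n^2L^2r^2\,\mathbb E\|\Delta\|^6.$$

Both moments equal $1$ on the sphere. In the Gaussian case they are $(n+2)/n$ and $(n+2)(n+4)/n^2$. Averaging $k$ independent copies divides the variance by $k$, which proves (5).

**Orthonormal blocks** (cf. [15, 16]). Suppose $n$ divides $k$ and the directions are the columns of $k/n$ independent, uniformly distributed orthogonal matrices. Each direction is uniform on the sphere, so the mean is unchanged. The average of $G$ over one block is $q+\sum_{i=1}^n\theta_i\Delta_i$, whose squared distance from $q$ is at most $nL^2r^2/4$. The variance of (3) is therefore at most $n^2L^2r^2/(4k)$, which is (6). The proof of Theorem 1(b) uses only the mean and (6), so it applies to this sampling rule.

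## B. PROOF OF LEMMA 1

*Proof of (9).* Since $B>\bar B$, all sufficiently small $r$ satisfy

$$B\,(h_r(\hat x))_i<-D\max_{\mathcal X}\|\nabla f_r\|\qquad\text{for every }i.$$

Put $\eta=h_r(x)-b\in N_{\mathcal Y}(y)$. Then $y_i=B$ when $\eta_i>0$, and $y_i=0$ when $\eta_i<0$. Thus $\langle y,\eta\rangle=B\|\eta_+\|_1$.

If $\eta_+\ne0$, some $y_i$ equals $B$, so $\langle y,h_r(\hat x)\rangle\le-D\|\nabla f_r(x)\|$. Convexity of $h_r$ and (8) give

$$\langle y,h_r(x)\rangle\le\langle y,h_r(\hat x)\rangle+\langle a-\nabla f_r(x)-p(x-z),\,x-\hat x\rangle\le D\big(\|a\|+p\|x-z\|\big).$$

Hence

$$B\|\eta_+\|_1=\langle y,\eta\rangle\le D\big(\|a\|+p\|x-z\|\big)+B\sqrt m\,\|b\|,$$

and this is trivially true if $\eta_+=0$. Since $\|h(x)-\eta\|\le\|b\|+L_hr^2$ and $\|y\|\le B\sqrt m$, the last two entries of $\mathcal E$ are bounded as in (9). By (4) and (8), the first entry is at most $\|a\|+p\|x-z\|+Lr$. □

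*Proof of (10).* By (F2), $\mathcal L_r(\cdot,z;\cdot)$ has a saddle point $(\bar x,\bar y)$. Then $\bar x=x(z)$, and $(0,0)$ is a residual of $(\bar x,z,\bar y)$. Put $\tau=\|x-\bar x\|$. Strong convexity and the first inclusion in (8) give

$$\begin{aligned}
\mathcal L_r(\bar x,z;y)&\ge\mathcal L_r(x,z;y)+\langle a,\bar x-x\rangle+\tfrac\mu2\tau^2,\\
\mathcal L_r(x,z;\bar y)&\ge\mathcal L_r(\bar x,z;\bar y)+\tfrac\mu2\tau^2.
\end{aligned}$$

Add these, and use the second inclusion in (8) at both points:

$$\mu\tau^2\le\langle a,x-\bar x\rangle+\langle\bar y-y,\,h_r(x)-h_r(\bar x)\rangle\le\|a\|\,\tau+\|b\|\,\|y-\bar y\|. \tag{20}$$

Suppose that no pair $(r_0,\kappa)$ works. Then for each $j=1,2,\dots$ there are $r\le1/j$, a triple $(x,z,y)$ and a residual $(a,b)$ with

$$\tau>j\big(\|a\|+\|b\|\big)+\tfrac14\|x-z\|. \tag{21}$$

We suppress the index $j$ and let $j\to\infty$.

1. **The Limit Is Stationary.** By (21), $0<\tau\le D$ and $\|a\|+\|b\|=o(\tau)$. So (20) gives $\tau\to0$, and then (21) gives $x-z\to0$. Along a subsequence, $y$ converges and $x,\bar x,z$ have a common limit $x^*$. By (9) and lower semicontinuity of $\mathcal E$, the point $x^*$ is stationary.

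2. **The Multipliers Are Close.** Let $A$ be the set of constraints active at $x^*$. Let the rows of $J_r(\cdot)$ be their gradients, with $h_r$ in place of $h$. By Assumption 2, $J_r(x)$ and $J_r(\bar x)$ converge to a matrix of full row rank.

   For large $j$, each component of $g$ outside $A$ is inactive at $x$ and $\bar x$. For each $h_i$ outside $A$, the $i$th entries of $h_r(x)-b$ and $h_r(\bar x)$ are negative, which forces $y_i=\bar y_i=0$. By (8) and (F3), there are therefore vectors $\lambda,\bar\lambda$ with $\|y-\bar y\|\le\|\lambda-\bar\lambda\|$ and
$$\begin{aligned}
a&=\nabla f_r(x)+p(x-z)+J_r(x)^\top\lambda,\\
0&=\nabla f_r(\bar x)+p(\bar x-z)+J_r(\bar x)^\top\bar\lambda .
\end{aligned}$$
The second equation and full rank show that $\bar\lambda$ is bounded. The maps $\nabla f_r$ and $J_r$ are Lipschitz uniformly in $r$, so subtracting the equations gives $J_r(x)^\top(\lambda-\bar\lambda)=\mathcal O(\tau)$. Full rank now yields $\|y-\bar y\|=\mathcal O(\tau)$. If $A$ is empty, this holds because $y=\bar y=0$.

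Substituting into (20) gives $\mu\tau^2=o(\tau^2)$, a contradiction. □

## C. PROOF OF THE VARIANCE BOUND IN THEOREM 1(c)

The lower semicontinuous function $\mathcal E$ is positive on the compact set $\partial\mathcal X\times\mathcal Y$, so it is at least some $2\delta>0$ there. For $Lr\le\delta$, we claim that

$$\|\nabla_x\mathcal L(x^{t+1},z^{t+1};y^{t+1})\|\le Lr+C\rho_t.$$

If $x^{t+1}$ is interior, the left side is at most $Lr+s_{t+1}$, and (14) applies. If $x^{t+1}$ is on the boundary, (19) gives $C\rho_t\ge\delta$, and the claim follows because the left side is bounded.

By (5), we get $\mathbb E\|\xi^{t+1}\|^2\le C(r^2+\mathbb E\rho_t^2)/k$. Also by (5), $\mathbb E\|\xi^0\|^2\le C/k$ and $\sigma$ is finite. Averaging and using (18) gives

$$\sigma^2\le\frac Ck\big(T^{-1}+r^2+\sigma^2\big).$$

For $k\ge2C$, it follows that $\sigma^2\le2C(T^{-1}+r^2)/k$. □
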